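\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MCD}{\mathcal{D}}
\newcommand{\MCL}{\mathcal{L}}
\newcommand{\MCM}{\mathcal{M}}
\newcommand{\MCO}{\mathcal{O}}
\newcommand{\MCZ}{\mathcal{Z}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vz}{v^{(0)}}
\newcommand{\vo}{v^{(1)}}
\newcommand{\pz}{{\pi^{(0)}}}
\newcommand{\pzt}{\widetilde\pi^0}
\newcommand{\pot}{\widetilde\pi^1}
\newcommand{\Vzl}{V^{\pz,\delta}}
\newcommand{\Vzt}{\widetilde V^\delta}
\newcommand{\Xh}{\widehat X}
\newcommand{\Yh}{\widehat Y}
\newcommand{\Xt}{\widetilde X}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
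\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for the Merton Strategy\\
in a Slowly Varying Stochastic Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor with general utility in a market driven by a factor that evolves on the time scale $1/\delta$. A theorem of Fouque and Hu states that the Merton strategy at the current Sharpe ratio performs at least as well, to order $\sqrt\delta$, as any family of strategies $\pzt+\delta^\alpha\pot$. We give a short proof under their regularity and integrability assumptions, among which we count the Feynman--Kac representation that they use for the competing family. The Merton strategy is evaluated with one tangent line of the utility and the budget constraint, so that no estimate on the derivatives of the first order correction is needed. The original statement requires a nondegeneracy condition on the family, and we show by an example that it is false otherwise. Without this condition, we prove the comparison with an upper limit, for all admissible families whose terminal utilities are bounded in $L^p$ for some $p>1$.
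\end{abstract}

\section{Introduction}\label{sec_intro}

For constant return and volatility, the continuous-time portfolio problem goes back to \cite{Me69,Me71}, and its solution by martingale methods for general utilities is due to \cite{KLS87} and \cite{CH89}. When the coefficients are driven by a slow factor, \cite{FSZ17} expanded the value function formally. They conjectured that nothing is lost at first order if the current Sharpe ratio is simply inserted into Merton's rule. \cite{FH17}, cited below as [FH], established this against a class of competing strategies. Our purpose is to simplify the proof of their theorem.

The asset price $S$ and the factor $Z$, which takes values in an open interval $\MCZ$, satisfy
\begin{equation}\label{eq_model}
\ud S_s=\mu(Z_s)S_s\ud s+\sigma(Z_s)S_s\ud W_s,\qquad
\ud Z_s=\delta c(Z_s)\ud s+\sqrt\delta\,g(Z_s)\ud W^Z_s ,
\end{equation}
where $0<\delta\le1$ and $\ud\langle W,W^Z\rangle_s=\rho\ud s$ with $|\rho|<1$. We write $\lambda=\mu/\sigma$ and $\MCM=\frac12g^2\partial_{zz}+c\,\partial_z$. The interest rate is zero, so holding the amount $\pi$ in the asset produces the wealth
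\begin{equation}\label{eq_wealth}
\ud X^\pi_s=\pi_s\,\sigma(Z_s)\bigl(\lambda(Z_s)\ud s+\ud W_s\bigr).
\end{equation}
The strategy is admissible if $X^\pi\ge0$. Throughout, the state starts from a fixed point $(t,x,z)$ with $t<T$ and $x>0$.

Let $\vz(t,x,z)$ be the Merton value for the utility $U$ and the constant Sharpe ratio $\lambda(z)$. We compare the feedback strategies
\begin{equation}\label{eq_strategies}
\pz=-\frac{\lambda}{\sigma}\,\frac{\vz_x}{\vz_{xx}}
\qquad\text{and}\qquad
\pi=\pzt+\delta^\alpha\pot ,
\end{equation}
where $\alpha>0$ and the functions $\pzt,\pot$ do not depend on $\delta$. Their expected terminal utilities are denoted by $\Vzl$ and $\Vzt$. Put
\[
\MCD=[t,T]\times(0,\infty)\times\MCZ,\qquad \MCD_z=[t,T]\times(0,\infty)\times\{z\},
\]
and let $\equiv$ mean equality on $\MCD$. We call the family $\pi$ \emph{nondegenerate} if a departure from $\pz$ that can matter at order $\sqrt\delta$ is already present at the initial level of the factor. Precisely, we require:
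\begin{enumerate}[(N1)]
\item if $\pzt=\pz$ on $\MCD_z$, then $\pzt\equiv\pz$;
\item if $\pzt\equiv\pz$, $\alpha<1/4$ and $\pot=0$ on $\MCD_z$, then $\pot\equiv0$.
\end{enumerate}

\begin{theo}\label{thm_main}
Under Assumptions \ref{as_U}, \ref{as_state}, \ref{as_family} and \ref{as_C}, for a nondegenerate family the limit
\begin{equation}\label{eq_limit}
\ell=\lim_{\delta\to0}\frac{\Vzt(t,x,z)-\Vzl(t,x,z)}{\sqrt\delta}
\end{equation}
exists in $[-\infty,0]$. There are four cases. In (ii) and (iii), $Q\in(0,\infty)$ is given by \eqref{eq_Q}.
\begin{enumerate}[(i)]
\item If $\pzt\equiv\pz$, and either $\alpha>1/4$ or $\pot=0$ on $\MCD_z$, then $\ell=0$, that is, $\Vzt=\Vzl+o(\sqrt\delta)$.
\item If $\pzt\equiv\pz$, $\alpha=1/4$ and $\pot\ne0$ somewhere on $\MCD_z$, then $\ell=-Q$, that is, $\Vzt=\Vzl-Q\sqrt\delta+o(\sqrt\delta)$.
\item If $\pzt\equiv\pz$, $\alpha<1/4$ and $\pot\ne0$ somewhere on $\MCD_z$, then $\ell=-\infty$ and $\Vzt=\Vzl-Q\delta^{2\alpha}+o(\delta^{2\alpha})$.
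\item If $\pzt\not\equiv\pz$, then $\lim_{\delta\to0}\Vzt<\lim_{\delta\to0}\Vzl$ and $\ell=-\infty$.
\end{enumerate}
\end{theo}

\begin{rem}\label{rem_scope}
This is Theorem 1.1 of [FH], whose numbering we take from the arXiv version of November 2016. Our statement differs from theirs in two ways.

First, nondegeneracy is not assumed in [FH], but it cannot be omitted. If either (N1) or (N2) is dropped, the limit \eqref{eq_limit} may fail to exist although all the hypotheses of [FH] hold (Section \ref{sec_counter}). For degenerate families we prove only the inequality with $\limsup$, and only under a moment bound (Proposition \ref{prop_all}).

Second, the proof in [FH] takes for granted that the correctors of the competing family are classical solutions and that the Feynman--Kac formula applies to them. We use the same facts and list them in Assumption \ref{as_C}. Nothing of this kind is assumed for $\pz$.
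\end{rem}

The hypotheses on the competing family amount to bounds on its own remainder, so the substance of the theorem is the expansion of $\Vzl$. In [FH] the generator is applied to $\vz+\sqrt\delta\vo$ and the residual is estimated. This requires bounds on five derivatives of the risk tolerance function, ten further bounds on derivatives involving $z$, and from these, bounds on derivatives of $\vo$. The epsilon-martingale argument of \cite{FH19} for fractional factors and the two-scale analysis of \cite{FH20} also expand the value function and draw on risk tolerance estimates. For bounded coefficients, \cite{FHS22} obtain optimality among all their admissible strategies, with a sharper error, by constructing sub- and super-solutions. They use bounds on seven derivatives of the risk tolerance.

We compare terminal wealths instead. The wealth generated by $\pz$ lies within $\MCO(\sqrt\delta)$ of the optimal wealth in the market with frozen factor. Hence $U$ may be replaced by its tangent line at the latter. The slope of this line is a state-price density, so the budget constraint evaluates the linear term. The only estimate on the Merton problem that is needed is a Lipschitz bound for the risk tolerance function. The error we obtain is $o(\sqrt\delta)$ rather than the $\MCO(\delta)$ of [FH, Theorem 3.1], which is enough for Theorem \ref{thm_main}.

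This is an envelope argument, of the kind used for the sensitivity of the \emph{optimal} value to the market price of risk by \cite{LMZ14} for power utility, by \cite{BS15}, and by \cite{MS17} for bounded relative risk aversion. None of their results is used here. The heat equation representation and the bounds in Section \ref{sec_merton} are due to \cite{KZ17}, and we reprove what we need. Section \ref{sec_opt} condenses the case analysis of [FH, Section 4] into one identity. The dual bound in Section \ref{sec_all} is of the type used by \cite{HKW06}.

\medskip
\noindent{\bf Organization of the paper.} Section \ref{sec_prelim} contains the assumptions on the model and the solution of the Merton problem. The expansion of $\Vzl$ is derived in Section \ref{sec_approx}, and Theorem \ref{thm_main} is proved in Section \ref{sec_opt}. Section \ref{sec_degenerate}, which is not needed for that proof, treats degenerate families. Section \ref{sec_conclusion} concludes.

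\section{Preliminaries and Assumptions}\label{sec_prelim}

\subsection{Assumptions on the Utility}

The following conditions are a part of [FH, Assumption 2.5].

\begin{assump}\label{as_U}
The utility is $C^4$ on $(0,\infty)$, with $U'>0$, $U''<0$, $U(0)=U(0+)=0$, $U'(0+)=\infty$ and $U'(\infty)=0$. The risk tolerance $R=-U'/U''$ is increasing, $R(0)=0$, $R'(0)<\infty$, and $|(R^2)''|\le2\kappa^2$ for some $\kappa>0$.
\end{assump}

The function $RR'$ is nonnegative and $\kappa^2$-Lipschitz. It vanishes at $0+$ because $R^2=\MCO(x^2)$ there. Integrating $((RR')^2)'\le\kappa^2(R^2)'$ from $0$ gives $R'\le\kappa$, and hence $R(x)\le\kappa x$. Let $I=(U')^{-1}$ and $h(u)=I(e^{-u})$. Then $h'=R(h)$, $h''=R'(h)h'$ and $h'''=(RR')'(h)h'$, so that
\begin{equation}\label{eq_h}
0<h'\le\kappa h,\qquad 0\le h''\le\kappa h',\qquad |h'''|\le\kappa^2h'.
\end{equation}
In particular, these functions grow at most exponentially. Concavity also gives
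\begin{equation}\label{eq_growth}
0\le U(x)\le C(1+x),\qquad 0<U'(x)\le U'(1)+U(1)/x .
\end{equation}

\subsection{Merton Problem with Constant Coefficients}\label{sec_merton}

With $B$ a standard Brownian motion, $\tau\ge0$ and $u\in\RR$, set
\[
H(\tau,u)=\EE\,h(u+B_\tau),\qquad m(\tau,u)=\EE\,U\bigl(h(u+\tau+B_\tau)\bigr).
\]
These satisfy $H_\tau=\frac12H_{uu}$ and $m_\tau=m_u+\frac12m_{uu}$. Since $H(\tau,\cdot)$ increases from $0$ to $\infty$, we can use $x=H(\tau,u)$ as a change of variable and define
\[
M(\tau,x)=m(\tau,u),\qquad r(\tau,x)=H_u(\tau,u).
\]

\begin{lem}\label{lem_merton}
Under Assumption \ref{as_U},
\begin{gather}
0<r\le\kappa x,\qquad 0\le r_x\le\kappa,\qquad |r_\tau|\le\kappa^3x,\label{eq_r}\\
M_x=e^{-u-\tau/2},\qquad r=-M_x/M_{xx},\qquad M_\tau=\tfrac12rM_x=\tfrac12m_u.\label{eq_M}
\end{gather}
\end{lem}

\begin{proof}
The inequalities \eqref{eq_h} are linear in $h$, so they hold for $H(\tau,\cdot)$. Differentiating $r(\tau,H)=H_u$ gives $r_x=H_{uu}/H_u$ and $r_\tau=\frac12(H_{uuu}-r_xH_{uu})$, and \eqref{eq_r} follows. Next, $(U\circ h)'(u)=e^{-u}h'(u)$, and shifting the Gaussian variable by $\tau$ gives $m_u=e^{-u-\tau/2}H_u$. As $\partial_u=r\partial_x$, this is the formula for $M_x$, and one more derivative gives $rM_{xx}=-M_x$. Finally, $m_{uu}=M_x(H_{uu}-H_u)$, so $M_\tau=m_u+\frac12m_{uu}-\frac12M_xH_{uu}=\frac12m_u$.
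\end{proof}

Freeze the factor at $z$, write $\lambda=\lambda(z)$ and $\tau_s=\lambda^2(T-s)$, and choose $u_t$ with $H(\tau_t,u_t)=x$. Define
\[
u_s=u_t+\lambda^2(s-t)+\lambda(W_s-W_t),\qquad \Xh_s=H(\tau_s,u_s),\qquad \Yh_s=e^{-u_s-\tau_s/2}.
\]
By It\^o's formula,
\begin{equation}\label{eq_frozen}
\ud\Xh_s=\lambda\,r(\tau_s,\Xh_s)(\lambda\ud s+\ud W_s),\qquad \ud\Yh_s=-\lambda\Yh_s\ud W_s,\qquad \Yh_T=U'(\Xh_T).
\end{equation}
The process $\Yh\Xh$ is a martingale, because $r\le\kappa x$. So are $m(\tau_s,u_s)$ and $m_{uu}(\tau_s,u_s)$, by the definition of $m$.

If $\Xt$ is any nonnegative wealth process started at $x$ in the frozen market, then $\Yh\Xt$ is a nonnegative local martingale. Hence, by concavity,
\begin{equation}\label{eq_opt}
\EE\,U(\Xt_T)\le\EE\,U(\Xh_T)+\EE\bigl[\Yh_T(\Xt_T-\Xh_T)\bigr]\le\EE\,U(\Xh_T)=M(\tau_t,x).
\end{equation}
Equality forces $\Xt_T=\Xh_T$ and makes $\Yh\Xt$ a martingale, so it holds only if $\Xt=\Xh$. We conclude that
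\[
\vz(s,x,z)=M(\tau_s,x),\qquad \sigma\pz(s,x,z)=b(s,x,\lambda(z)),\quad\text{where } b(s,x,l)=l\,r\bigl(l^2(T-s),x\bigr).
\]
By \eqref{eq_M}, the Merton equation takes the following form, valid for every real $p$:
\begin{equation}\label{eq_square}
\vz_s+\mu p\,\vz_x+\tfrac12\sigma^2p^2\vz_{xx}=-\tfrac12\sigma^2(p-\pz)^2\,|\vz_{xx}| .
\end{equation}

Also by \eqref{eq_M}, $\vz_z=(T-s)\lambda\lambda'm_u$. The first order correction of \cite{FSZ17} and its source term are therefore
\begin{equation}\label{eq_v1}
\vo=\tfrac12(T-s)k,\qquad k:=\rho g\sigma\pz\vz_{xz}=(T-s)\,\rho g\lambda^2\lambda'\,m_{uu}.
\end{equation}
The space-time generator of $\Xh$ annihilates $m_{uu}$, and so it maps $\vo$ to $-k$.

\subsection{Assumptions on the State Processes}

\begin{assump}\label{as_state}
On $\MCZ$, $\sigma>0$, $\lambda$ is $C^2$, $g$ is continuous and $c$ is locally bounded. The system \eqref{eq_model} has a unique strong solution, and
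\begin{equation}\label{eq_moment}
\sup_\delta\ \EE\int_t^T\Bigl(\lambda(Z_s)^8+\bigl(X^\pz_s\bigr)^2\Bigr)\ud s<\infty .
\end{equation}
\end{assump}

By \eqref{eq_r}, the equation for $X^\pz$ has a unique solution, which is positive. Assumption \ref{as_state} follows from parts (i), (ii) and (iv) of [FH, Assumption 2.12]. Part (iv) is displayed there for $t=0$ and applied at every starting time, so we state it at the starting time under consideration. Part (iii) is not needed.

\section{First Order Approximation of $\Vzl$}\label{sec_approx}

\begin{theo}\label{thm_exp}
Under Assumptions \ref{as_U} and \ref{as_state}, $\Vzl=\vz+\sqrt\delta\,\vo+o(\sqrt\delta)$ at $(t,x,z)$.
\end{theo}

\begin{proof}
Shift time so that $t=0$, and put $\eps=\sqrt\delta$. Constants do not depend on $\delta$.

\smallskip\noindent\emph{Step 1: stopping the factor.}
Let $\theta$ be the exit time of $Z$ from a fixed bounded interval around $z$ whose closure lies in $\MCZ$. Set $\lambda_s=\lambda(Z_{s\wedge\theta})$, so that $\lambda_0=\lambda(z)$. In the identity
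\[
\frac{Z_{s\wedge\theta}-z}{\eps}=\eps\int_0^{s\wedge\theta}c(Z_a)\ud a+\int_0^{s\wedge\theta}g(Z_a)\ud W^Z_a
\]
the integrands are bounded. By the Burkholder--Davis--Gundy inequality, the supremum over $s\le T$ is bounded in every $L^p$. Using the continuity of $g$, we deduce for every $p<\infty$ that
\begin{equation}\label{eq_slow}
\PP(\theta\le T)=\MCO(\eps^p),\qquad
\frac{\lambda_s-\lambda_0}{\eps}\longrightarrow\lambda'(z)g(z)W^Z_s\quad\text{in }L^p,\text{ uniformly in }s\le T .
\end{equation}

Let $X$ solve
\[
\ud X_s=b(s,X_s,\lambda_s)(\lambda_s\ud s+\ud W_s),\qquad X_0=x .
\]
It coincides with $X^\pz$ up to time $\theta$, and $\Xh$ solves the same equation with $\lambda_0$ in place of $\lambda_s$. For bounded $l,l'$, the estimates \eqref{eq_r} give
\[
|b(s,x,l)|\le Cx,\qquad |b(s,x,l)-b(s,x',l')|\le C\bigl(|x-x'|+|l-l'|\,x\bigr).
\]
By the first bound, $X$ is a stochastic exponential with bounded coefficients. All its positive and negative moments are therefore bounded, uniformly in $s$ and $\delta$. By the second bound, \eqref{eq_slow} and Gronwall's lemma,
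\begin{equation}\label{eq_close}
\sup_{s\le T}\|X_s-\Xh_s\|_2=\MCO(\eps).
\end{equation}

The drift of $(X^\pz)^{3/2}$ is at most $C\lambda(Z)^2(X^\pz)^{3/2}\le C(\lambda(Z)^8+(X^\pz)^2)$. Localization, Fatou's lemma and \eqref{eq_moment} show that $X^\pz_T$ is bounded in $L^{3/2}$. By \eqref{eq_growth} and H\"older's inequality,
\begin{equation}\label{eq_tail}
\bigl|\Vzl-\EE\,U(X_T)\bigr|\le C\,\PP(\theta\le T)^{1/3}=o(\eps).
\end{equation}

\smallskip\noindent\emph{Step 2: the tangent line.}
Since $U$ is concave and $\Yh_T=U'(\Xh_T)$,
\[
0\le U(\Xh_T)+\Yh_T(X_T-\Xh_T)-U(X_T)\le\bigl(\Yh_T-U'(X_T)\bigr)(X_T-\Xh_T).
\]
The variables $U'(X_T)$ converge to $\Yh_T$ in probability, and they are bounded in $L^4$ by \eqref{eq_growth}. Hence they converge in $L^2$. By \eqref{eq_close}, the right-hand side has expectation $o(\eps)$, and so
\begin{equation}\label{eq_tangent}
\EE\,U(X_T)=\vz+\EE\bigl[\Yh_T(X_T-\Xh_T)\bigr]+o(\eps).
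\end{equation}

\smallskip\noindent\emph{Step 3: the budget constraint.}
The product $\Yh\Xh$ is a martingale. The product $\Yh X$ has a square integrable martingale part and drift $\Yh_s\,b(s,X_s,\lambda_s)(\lambda_s-\lambda_0)$. Moreover, $\Yh_s\,b(s,\Xh_s,\lambda_0)=\lambda_0m_u(\tau_s,u_s)$ by \eqref{eq_M}. Using \eqref{eq_slow}, \eqref{eq_close} and H\"older's inequality, we get
\[
\frac1\eps\,\EE\bigl[\Yh_T(X_T-\Xh_T)\bigr]
=\int_0^T\EE\Bigl[\Yh_s\,b(s,X_s,\lambda_s)\frac{\lambda_s-\lambda_0}{\eps}\Bigr]\ud s
\longrightarrow\lambda_0\lambda'(z)g(z)\int_0^T\EE\bigl[W^Z_s\,m_u(\tau_s,u_s)\bigr]\ud s .
\]
The pair $(W^Z_s,u_s)$ is Gaussian with covariance $\rho\lambda_0s$. Gaussian integration by parts and the martingale property of $m_{uu}(\tau_s,u_s)$ give
\[
\EE\bigl[W^Z_s\,m_u(\tau_s,u_s)\bigr]=\rho\lambda_0s\,m_{uu}(\tau_0,u_0).
\]
The limit is thus $\frac12T^2\rho g\lambda_0^2\lambda'\,m_{uu}(\tau_0,u_0)$, which is $\vo$ by \eqref{eq_v1}. Together with \eqref{eq_tail} and \eqref{eq_tangent}, this proves the theorem.
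\end{proof}

\section{Asymptotic Optimality of $\pz$}\label{sec_opt}

\subsection{Assumptions on the Competing Family}

Let $\Xt$ be the wealth generated by $\pzt$ when the factor is frozen at $z$. The first assumption is [FH, Assumption 4.1].

\begin{assump}\label{as_family}
The strategies $\pi=\pzt+\delta^\alpha\pot$ are admissible, and $\pzt,\pot$ are continuous. The process $\Xt$ is nonnegative, and $\Xt_s$ has full support in $(0,\infty)$ for $t<s\le T$.
\end{assump}

The space-time generators of $(X^\pi,Z)$ and of $\Xt$ are
\[
\MCL^\delta=\partial_s+\mu\pi\partial_x+\tfrac12\sigma^2\pi^2\partial_{xx}+\sqrt\delta\,\rho g\sigma\pi\,\partial_{xz}+\delta\MCM,
\qquad
\MCL^0=\partial_s+\mu\pzt\partial_x+\tfrac12\sigma^2(\pzt)^2\partial_{xx}.
\]
For a function $w$, the difference $(\MCL^\delta-\MCL^0)w$ is a linear combination of
\begin{equation}\label{eq_five}
\MCM w,\qquad \mu\pot w_x,\qquad \sigma^2\pzt\pot w_{xx},\qquad \sigma^2(\pot)^2w_{xx},\qquad g\sigma\pi w_{xz},
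\end{equation}
with constant coefficients that tend to $0$ with $\delta$. Define
\begin{equation}\label{eq_Q}
q=\tfrac12\sigma^2(\pot)^2|\vz_{xx}|,\qquad Q(t,x,z)=\EE\int_t^Tq(s,\Xt_s,z)\ud s,\qquad \eta=\max(\sqrt\delta,\delta^{2\alpha}).
\end{equation}
We attach to the family a corrector $w$ and an approximation $\phi$, regarded as functions of the starting point:
\begin{enumerate}[(a)]
\item if $\pzt\not\equiv\pz$, then $\phi=w=\EE\,U(\Xt_T)$, and the equation for $w$ is $\MCL^0w=0$;
\item if $\pzt\equiv\pz$, then $\phi=\vz+\eta w$ with $w=\one_{\{\alpha\ge1/4\}}\vo-\one_{\{\alpha\le1/4\}}Q$, and the equation for $w$ is
\[
\MCL^0w=-\one_{\{\alpha\ge1/4\}}k+\one_{\{\alpha\le1/4\}}q .
\]
\end{enumerate}
We say that a function $f$ is \emph{controlled} if $\EE\int_t^Tf(s,X^\pi_s,Z_s)\ud s$ exists and is bounded in $\delta$.

\begin{assump}\label{as_C}
Unless the family is identically $\pz$, we require the following.
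\begin{enumerate}[(i)]
\item The five functions \eqref{eq_five} are controlled. In case (b), $\MCM\vz$ and $g\sigma\pot\vz_{xz}$ are also controlled, as is $q$ when $\alpha>1/4$ and $k$ when $\alpha<1/4$.
\item The corrector $w$ is a classical solution of its equation, twice differentiable in $(x,z)$, and the Feynman--Kac representation holds:
\begin{equation}\label{eq_FK}
\Vzt=\phi(t,x,z)+\EE\int_t^T\MCL^\delta\phi(s,X^\pi_s,Z_s)\ud s .
\end{equation}
\end{enumerate}
\end{assump}

\begin{rem}
For a nondegenerate family, part (i) follows term by term from [FH, Assumption C.1]. Case (a) is item (ii)(a) of that assumption, where $\pi^2$ in the mixed derivative term is a misprint for the $\pi$ that occurs in their proof. Case (b) is item (i)(a) for $\alpha>1/4$, item (i)(c) for $\alpha=1/4$, and the first list in item (i)(b) for $\alpha<1/4$. Part (ii) is what is used, without separate hypothesis, in the proof of accuracy in [FH, Section 4.2].
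\end{rem}

\subsection{Proof of Theorem \ref{thm_main}}

If the family is identically $\pz$, then $\Vzt=\Vzl$ and there is nothing to prove. We exclude this case.

Suppose that $\pzt\not\equiv\pz$. Then $\MCL^\delta\phi=(\MCL^\delta-\MCL^0)w$, so Assumption \ref{as_C} gives $\Vzt\to\EE\,U(\Xt_T)$. By \eqref{eq_opt}, this limit is strictly less than $\vz$ unless $\Xt=\Xh$. If $\Xt=\Xh$, then $\pzt=\pz$ at $(s,\Xt_s,z)$ for almost every $(s,\omega)$. By continuity and full support, the two functions then agree on $\MCD_z$, which contradicts (N1). Since $\Vzl\to\vz$ by Theorem \ref{thm_exp}, we obtain (iv).

Suppose now that $\pzt\equiv\pz$. By \eqref{eq_square},
\[
\MCL^\delta\vz=-\delta^{2\alpha}q+\sqrt\delta\,k+\delta^{1/2+\alpha}\rho g\sigma\pot\vz_{xz}+\delta\MCM\vz .
\]
Those of the first two terms that have order $\eta$ are cancelled by $\eta\MCL^0w$. Therefore
\[
\MCL^\delta\phi=\eta(\MCL^\delta-\MCL^0)w-\one_{\{\alpha>1/4\}}\delta^{2\alpha}q+\one_{\{\alpha<1/4\}}\sqrt\delta\,k
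+\delta^{1/2+\alpha}\rho g\sigma\pot\vz_{xz}+\delta\MCM\vz .
\]
This is a combination of controlled functions with coefficients $o(\eta)$, so \eqref{eq_FK} gives $\Vzt=\vz+\eta w+o(\eta)$. Subtracting the expansion of Theorem \ref{thm_exp}, we find
\[
\Vzt-\Vzl=-\one_{\{\alpha\le1/4\}}\,\delta^{2\alpha}Q+o(\eta).
\]
By continuity and full support, $Q>0$ exactly when $\pot\ne0$ somewhere on $\MCD_z$. By (N2), this always happens when $\alpha<1/4$. Cases (i), (ii) and (iii) follow. \qed

\section{Degenerate Families}\label{sec_degenerate}

\subsection{A Solvable Counterexample}\label{sec_counter}

Take $U(x)=2\sqrt x$, $\mu=\sigma=c=1$, $g=0$ and $T=1$, and start from $(t,x,z)=(0,1,0)$. Then $Z_s=\delta s$, $\pz=2x$ and $\vo=0$, and $\vz$ does not depend on $z$. Also $\Vzl=2\sqrt e$. For $0\le a<1/4$, let
\[
F(z)=z^{3/2-2a}(2+\sin\log z)\quad(z>0),\qquad F(z)=0\quad(z\le0).
\]
Since $3/2-2a>1$, the derivative $F'$ is continuous and nonnegative. Put $f=\sqrt{F'}$ and $\pi=(2+\delta^af(z))x$. The wealth is lognormal, and
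\[
\Vzt=\Vzl\exp\Bigl(-\frac{\delta^{2a}}8\int_0^1F'(\delta s)\ud s\Bigr)
=\Vzl\exp\Bigl(-\frac{\sqrt\delta}{8}\,(2+\sin\log\delta)\Bigr).
\]
The quotient in \eqref{eq_limit} equals $-\frac14\sqrt e\,(2+\sin\log\delta)+o(1)$, and so it has no limit.

For $a=0$, this is the family $\pzt=(2+f)x$, $\pot=0$, $\alpha=1$. It violates only (N1). It also contradicts (iv), since the two values have the same limit. For $a>0$, it is the family $\pzt=\pz$, $\pot=fx$, $\alpha=a$, which violates only (N2).

In both cases Assumptions 2.5, 2.12 and 4.1 of [FH] hold, because $U$ is a power, $Z$ is deterministic and all wealth processes are lognormal. The starting point belongs to their region $\mathcal C$ when $a=0$ and to their region $\mathcal C_1$ when $a>0$. Every integrand that their Assumption C.1 lists for that point is identically zero. The argument in [FH] discards $\pzt-\pz$ in the first region and $\pot$ in the second, but the factor can leave these regions immediately.

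\subsection{Comparison with Arbitrary Admissible Strategies}\label{sec_all}

The inequality itself survives under a moment bound. The next result needs neither nondegeneracy nor the assumptions of Section \ref{sec_opt}.

\begin{prop}\label{prop_all}
Let Assumptions \ref{as_U} and \ref{as_state} hold. Let $\pi=\pi^\delta$ be admissible strategies, not necessarily of feedback form, such that $U(X^\pi_T)$ is bounded in $L^p$ for some $p>1$. Then
\[
\limsup_{\delta\to0}\frac{\EE\,U(X^\pi_T)-\Vzl}{\sqrt\delta}\le0 .
\]
\end{prop}

\begin{proof}
We keep the notation of Section \ref{sec_approx}. Let $\xi=X^\pi_T\one_{\{\theta>T\}}$. By H\"older's inequality and \eqref{eq_slow}, $\EE\,U(X^\pi_T)=\EE\,U(\xi)+o(\eps)$.

Let $Y$ solve $\ud Y_s=-\lambda_sY_s\ud W_s$ with $Y_0=\Yh_0$. Then $YX$ is a martingale, and $YX^\pi$ stopped at $\theta$ is a nonnegative local martingale. Hence $\EE[Y_T(\xi-X_T)]\le0$. The tangent lines of $U$ at $\bar X=I(Y_T)$ and at $X_T$ give
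\[
U(\xi)\le U(\bar X)+Y_T(\xi-\bar X)\le U(X_T)+Y_T(\xi-X_T)+\bigl(U'(X_T)-Y_T\bigr)(\bar X-X_T).
\]

By \eqref{eq_slow}, $\Delta=\log(Y_T/\Yh_T)$ is $\MCO(\eps)$ in every $L^n$. Its exponential moments are bounded because $\lambda_s$ is bounded. Thus $Y_T\to\Yh_T$ in $L^2$, and $U'(X_T)-Y_T\to0$ in $L^2$ by Step 2. From $h'\le\kappa h$ we get $|\bar X-\Xh_T|\le\Xh_T(e^{\kappa|\Delta|}-1)$, so $\|\bar X-X_T\|_2=\MCO(\eps)$ by \eqref{eq_close}. It follows that $\EE\,U(\xi)\le\EE\,U(X_T)+o(\eps)$, and \eqref{eq_tail} completes the proof.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

The first order performance of the Merton strategy in a slow environment follows from the stability of its wealth equation, the concavity of the utility and the budget constraint. For nondegenerate families, this gives the theorem of [FH], with its four cases, under the hypotheses used there. For degenerate families the limit in that theorem need not exist. We have not determined whether its upper limit can be positive under the hypotheses of [FH] when the moment bound of Proposition \ref{prop_all} fails.

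\end{document}
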